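# On Tucker's theorem of the alternative and sparse constraint sets in Banach spaces with separable dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Banach spaces with separable dual, we determine which cones with a bounded base can be approximated by cones of the same kind on which Tucker's theorem of the alternative holds for every finite system, with no closedness condition. They are exactly the cones whose base is sparse, that is, uniformly approximable by vectors with supports in a compact family of finite sets. Equivalently, the base lies in the closed convex hull of a countable weakly compact set. In separable reflexive spaces, we also give an exact formula for the Hausdorff distance from a bounded closed convex set to the bounded closed convex sets on which every efficient solution of every linear multiobjective program has positive multipliers for all the objectives.

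## 1. Introduction

Tucker's theorem of the alternative turns the efficiency of a point into Kuhn-Tucker conditions in which every objective has a positive multiplier. For linear programs over polyhedra in finite dimensions, this requires no constraint qualification (Isermann [9]). With a general set constraint, the alternative has to be applied on a cone, and there it may fail. In finite dimensions a small change of a bounded constraint set removes the difficulty for all objectives and constraints at once, since polytopes are dense among compact convex sets. It is natural to ask for which sets this is possible in infinite dimensions.

Positive multipliers for nonlinear programs were obtained by Maeda [14] and Giorgi-Jiménez-Novo [8]. Luu-Nguyen [13] extended Tucker's theorem to a closed convex cone $K$ in a normed space, assuming that certain sums of the dual cone $K^*$ and finitely generated cones are weak\* closed. Criteria for Farkas-type statements with fixed data are given by Dinh-Goberna-Volle [4] and Pouchol-Trélat-Zhang [18].

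If $K$ has a bounded base, the theorems of Mirkil [17] and Klee [10] show that the alternative holds for *all* data exactly when all finite-dimensional images of the base are polytopes. We call such a base a Tucker set. Infinite-dimensional Tucker sets exist: the unit ball of $\ell_1$, regarded as a subset of $\ell_2$, is one, essentially because $c_0$ is polyhedral [11]. By a theorem of Lindenstrauss [12], the unit ball of an infinite-dimensional Banach space never is. These facts and Fonf's work on countable boundaries [7] are the closest earlier results known to us.

The purpose of this paper is to describe the closure of the class of Tucker sets when the dual space is separable. For a nonempty bounded closed convex set $D$ we prove that

$$\inf\{d_H(D,P): P\text{ is a Tucker set}\}=\inf_{\mathcal F}\ \sup_{x\in D}\ \inf_{A\in\mathcal F}\operatorname{dist}\big(x,\operatorname{span}\{e_n:n\in A\}\big).$$

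Here $d_H$ is the Hausdorff distance, $(e_n)$ is any shrinking Markushevich basis, and $\mathcal F$ runs over the compact families of finite subsets of $\mathbb N$. This number vanishes exactly when $D$ is a subset of a Tucker set, and exactly when $D$ lies in the closed convex hull of a countable weakly compact set. The main step is to show, by a fixed point argument, that the validity of the alternative forces sparseness. The resulting obstruction is strictly stronger than that of Lindenstrauss, even in Hilbert space.

The paper is organized as follows. Section 2 contains preliminaries. Section 3 proves that Tucker sets are sparse. Section 4 gives the distance formula and its consequences for theorems of the alternative. Section 5 treats Kuhn-Tucker conditions for efficiency and gives examples.

## 2. Preliminaries

Let $X$ be an infinite-dimensional real Banach space with dual $X^*$ and closed unit ball $B_X$. Linear maps are continuous, and cones contain the origin. We use the standard theorems of James, Krein, Mazur and Eberlein-Šmulian (see [6]).

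Let $K\subset X$ be a convex cone, and put $K^*=\{\xi\in X^*:\xi\ge0\text{ on }K\}$. For $a_1,\dots,a_p$, $b_1,\dots,b_q$, $c_1,\dots,c_r$ in $X^*$, with $p\ge1$ and $q,r\ge0$, consider the systems

$$\begin{gathered}\langle a_k,v\rangle\le0\ \ (\forall k),\ \text{ with strict inequality for some }k,\\ \langle b_j,v\rangle\le0\ \ (\forall j),\qquad \langle c_\ell,v\rangle=0\ \ (\forall \ell),\qquad v\in K,\end{gathered}\tag{1}$$

and

$$\sum_k\lambda_ka_k+\sum_j\mu_jb_j+\sum_\ell\nu_\ell c_\ell\in K^*,\qquad \lambda_k>0,\quad\mu_j\ge0,\quad\nu_\ell\in\mathbb R.\tag{2}$$

We call $K$ a *Tucker cone* if, for all such data, exactly one of (1) and (2) is solvable. A *Tucker set* is a nonempty bounded closed convex set $P$ such that $L(P)$ is a polytope for every $m$ and every linear $L:X\to\mathbb R^m$. By James' theorem, Tucker sets are weakly compact.

The following operations clearly preserve Tucker sets: translations, linear images, convex hulls of finite unions, and nonempty intersections with closed hyperplanes.

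A cone $K$ has the *bounded base* $P$ if $K=\mathbb R_+P$, where $P$ is a nonempty bounded closed convex subset of a hyperplane $\{\varphi=1\}$, $\varphi\in X^*$. Such a cone is closed.

**Proposition 2.1** [17], [10]. *A closed convex cone in $\mathbb R^m$ is polyhedral if all its linear images in $\mathbb R^2$ are closed.*

The next proposition collects the finite-dimensional consequences that we need.

**Proposition 2.2.** *Let $K\subset X$ be a convex cone.*

(a) *If all finite-dimensional linear images of $K$ are finitely generated, then $K$ is a Tucker cone.*

(b) *If the alternative holds for all data with $p=2$, $q=r=0$, then all linear images of $K$ in $\mathbb R^2$ are closed.*

(c) *If $K$ has a bounded base $P$ and all its linear images in $\mathbb R^2$ are closed, then $P$ is a Tucker set.*

*In particular, a cone with a bounded base $P$ is a Tucker cone if and only if $P$ is a Tucker set.*

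*Proof.* (a) Let $L$ have the components $a_k,b_j,c_\ell$, and let $Lv_1,\dots,Lv_m$, with $v_i\in K$, generate $L(K)$. Neither system changes its solvability when $K$ is replaced by $\{\sum t_iv_i:t_i\ge0\}$. Apply the classical theorem of Tucker [15] in the variables $t_i$.

(b) Suppose that $L:X\to\mathbb R^2$ is linear and $d\in\overline{L(K)}\setminus L(K)$. Then $d$ is a nonzero boundary point of $\overline{L(K)}$. Choose linear forms $\alpha\ne0$ and $\beta$ on $\mathbb R^2$ with $\alpha\ge0$ on $L(K)$, $\alpha(d)=0$ and $\beta(d)=-1$. Put $a_1=\alpha L$ and $a_2=\beta L$.

If both are nonpositive at $v\in K$, then $Lv=td$ with $t\ge0$, so $t=0$. Thus (1) has no solution. Neither has (2), because $(\lambda_1\alpha+\lambda_2\beta)(d)<0$ for $\lambda_2>0$.

(c) For each $\xi\in X^*$, the cone $(\varphi,\xi)(K)$ is closed, and hence so is $\xi(P)$. By James' theorem, $P$ is weakly compact. For linear $L:X\to\mathbb R^m$, the cone $(\varphi,L)(K)$ therefore has the compact base $\{1\}\times L(P)$. It is polyhedral by Proposition 2.1, so $L(P)$ is a polytope. $\square$

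**Remark 2.1.** If $K$ is a Tucker cone and $F\subset X^*$ is finite, the case $p=1$ of the alternative shows that $K^*+\operatorname{cone}F$ is a dual cone, hence weak\* closed. Together with [13, Theorem 3.1], this shows that the closed Tucker cones are exactly those for which the closedness hypothesis of that theorem holds for all data.

**From now on $X^*$ is separable.** We fix a shrinking Markushevich basis. This is a biorthogonal system $(e_n,e_n^*)_{n\ge1}$ such that the $e_n$ span a dense subspace of $X$ and the $e_n^*$ span a dense subspace of $X^*$. Such a system always exists [6]. In a Hilbert space any orthonormal basis will do.

A *compact family* on a countable set is a nonempty family $\mathcal F$ of finite subsets with two properties: subsets of members are members, and no infinite set has all its finite subsets in $\mathcal F$. Examples on $\mathbb N$ are $\{A:|A|\le k\}$ and $\{A:|A|\le\min A\}\cup\{\emptyset\}$.

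Put $E_A=\operatorname{span}\{e_n:n\in A\}$ and $E_{\mathcal F}=\bigcup_{A\in\mathcal F}E_A$. For a nonempty bounded set $D$, define

$$\sigma(D)=\inf_{\mathcal F}\ \sup_{x\in D}\operatorname{dist}(x,E_{\mathcal F}),$$

where $\mathcal F$ runs over the compact families on $\mathbb N$. We call $D$ *sparse* if $\sigma(D)=0$. The function $\sigma$ is monotone and 1-Lipschitz for $d_H$.

**Proposition 2.3.** *Let $\mathcal G$ be a compact family on a countable set $\Gamma$. Let $I_k$ $(k\in\Gamma)$ be finite subsets of $\mathbb N$, each integer belonging to only finitely many of them. Then the subsets of the sets $I_G=\bigcup_{k\in G}I_k$, $G\in\mathcal G$, form a compact family.*

*Proof.* Suppose that $n_1,n_2,\dots$ are distinct and $\{n_1,\dots,n_j\}\subset I_{G_j}$ with $G_j\in\mathcal G$. Along a subsequence, the indicators of the $G_j$ converge pointwise to the indicator of a set $G$. All finite subsets of $G$ belong to $\mathcal G$, so $G$ is finite. Each $n_i$ belongs to only finitely many $I_k$, and hence belongs to $I_G$. This is impossible, since $I_G$ is finite. $\square$

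## 3. Sparseness of Tucker sets

The following theorem is the main step of the paper. The weak closure of the set $V$ may be uncountable.

**Theorem 3.1.** *Let $V\subset X$ be a nonempty bounded countable set such that every $\xi\in X^*$ attains its supremum over $V$ at a point of $V$. Then $\overline{\operatorname{conv}}\,V$ is sparse.*

*Proof.* Fix $\varepsilon>0$ and put $\varepsilon_k=2^{-k}\varepsilon$ for $k\ge0$.

*Step 1: an exhaustion of $V$.* Let $S_kx=\sum_{n\le k}\langle e_n^*,x\rangle e_n$. The set $S_k(V)$ is totally bounded. Hence there are finite sets $V_1\subset V_2\subset\cdots$ with union $V$ and the following property: for all $k\ge1$ and $v\in V$, some $w\in V_k$ satisfies $\|S_k(v-w)\|<\varepsilon_k$. With $V_0=\{0\}$ and $S_0=0$, this also holds for $k=0$.

The range of $\mathrm{Id}-S_k$ lies in the closed span of $\{e_n:n>k\}$. Since $V_{k+1}$ is finite, there is a finite set $I_k\subset\{k+1,k+2,\dots\}$ such that

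$$\operatorname{dist}(v,V_k+E_{I_k})<\varepsilon_k\qquad(v\in V_{k+1},\ k\ge0).\tag{3}$$

For $\xi\in B_{X^*}$ and $k\ge0$, put

$$d_k(\xi)=\max_{V_{k+1}}\xi-\max_{V_k}\xi .$$

Each $d_k$ is weak\* continuous. By (3),

$$\xi=0\text{ on }E_{I_k}\quad\Longrightarrow\quad d_k(\xi)<\varepsilon_k.\tag{4}$$

*Step 2: the compact family.* Put $G(\xi)=\{k\ge0:d_k(\xi)\ge\varepsilon_k\}$. Since $\xi$ attains its supremum on $V$, we have $d_k(\xi)=0$ for large $k$. Thus $G(\xi)$ is finite.

Let $\mathcal G$ consist of all subsets of the sets $G(\xi)$, $\xi\in B_{X^*}$. Suppose that an infinite set $H$ had all its finite subsets in $\mathcal G$. Then the weak\* compact sets $\{\xi\in B_{X^*}:d_k(\xi)\ge\varepsilon_k\}$, $k\in H$, would have the finite intersection property. A common point $\xi$ would satisfy $H\subset G(\xi)$, which is impossible.

So $\mathcal G$ is a compact family. By Proposition 2.3, the subsets of the sets $I_G$, $G\in\mathcal G$, form a compact family $\mathcal F$.

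*Step 3: a fixed point.* We claim that $\operatorname{dist}(x,E_{\mathcal F})\le2\varepsilon$ for all $x\in\operatorname{conv}V$. Assume that this fails for some $x\in\operatorname{conv}V_m$, $m\ge1$.

Let $\mathcal G_m$ be the finite family of those $G\in\mathcal G$ that are contained in $\{0,\dots,m-1\}$. For each $G\in\mathcal G_m$, the Hahn-Banach theorem gives $\xi_G\in B_{X^*}$ with

$$\xi_G=0\text{ on }E_{I_G},\qquad\langle\xi_G,x\rangle>2\varepsilon.\tag{5}$$

Let $\Delta$ be the polytope $\operatorname{conv}\{\xi_G:G\in\mathcal G_m\}$, and put

$$O_G=\{\xi\in\Delta: d_k(\xi)<\varepsilon_k\text{ for all }k\in\{0,\dots,m-1\}\setminus G\}.$$

These sets are relatively open. They cover $\Delta$, since $\xi\in O_G$ for $G=G(\xi)\cap\{0,\dots,m-1\}$. Let $(\alpha_G)$ be a continuous partition of unity subordinate to them. By Brouwer's theorem, there is $\xi\in\Delta$ with

$$\xi=\sum_{G\in\mathcal G_m}\alpha_G(\xi)\,\xi_G .$$

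Suppose that $d_k(\xi)\ge\varepsilon_k$ for some $k<m$. Then every $G$ with $\alpha_G(\xi)>0$ contains $k$. By (5), $\xi$ vanishes on $E_{I_k}$, and this contradicts (4). Hence $d_k(\xi)<\varepsilon_k$ for all $k<m$, and

$$\langle\xi,x\rangle\le\max_{V_m}\xi=\sum_{k=0}^{m-1}d_k(\xi)<2\varepsilon .$$

But (5) gives $\langle\xi,x\rangle>2\varepsilon$. This proves the claim. The estimate passes to $\overline{\operatorname{conv}}\,V$, and $\varepsilon$ was arbitrary. $\square$

**Theorem 3.2.** *Every Tucker set in $X$ is sparse.*

*Proof.* Let $P$ be a Tucker set. For $\xi\in X^*$, let $F(\xi)$ be the set of maximizers of $\xi$ on $P$. For $v\in P$, let $N(v)=\{\xi:v\in F(\xi)\}$, a closed convex cone. Put

$$V=\{v\in P:\operatorname{int}N(v)\ne\emptyset\}.$$

If $\xi\in\operatorname{int}N(v)$ and $w\in F(\xi)$, then $\langle\eta,v-w\rangle\ge0$ for all small $\eta\in X^*$, so $w=v$. The interiors of the cones $N(v)$ are therefore disjoint. Since $X^*$ is separable, $V$ is countable.

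For $\xi,\eta\in X^*$ the set $(\xi,\eta)(P)$ is a polytope. Consequently, for all sufficiently small $t>0$,

$$F(\xi+t\eta)\text{ is the set of maximizers of }\eta\text{ on }F(\xi).\tag{6}$$

Fix $\xi$. By Mazur's theorem, the support function of the weakly compact set $F(\xi)$ is Gâteaux differentiable at some $\eta\in X^*$. This $\eta$ has a unique maximizer $v$ on $F(\xi)$. By (6), some $\xi'=\xi+t\eta$ satisfies $F(\xi')=\{v\}$.

Applying (6) to $\xi'$ and an arbitrary direction, we see that the closed convex set $N(v)-\xi'$ is absorbing. By Baire's theorem it has interior points, so $v\in V$.

Thus every functional attains its maximum over $P$ on $V$. By separation, $P=\overline{\operatorname{conv}}\,V$, and Theorem 3.1 applies. $\square$

**Remark 3.1.** The construction of $V$ adapts Fonf's theorem that a separable polyhedral space has a countable boundary [7]. Combining a partition of unity with Brouwer's theorem, as in Step 3, is Browder's method [2].

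## 4. Approximation and theorems of the alternative

We first construct Tucker sets. The device of pushing points outwards by factors that tend to one comes from polyhedral renorming theory [7], [3].

**Proposition 4.1.** *Let $W$ be a nonempty weakly compact convex set. Let $P_1,P_2,\dots$ be Tucker sets such that every weakly open set containing $W$ contains all but finitely many $P_n$. Put $P=\overline{\operatorname{conv}}\,(W\cup\bigcup_nP_n)$. Assume that*

$$\sup_P\xi>\max_W\xi\quad\text{for every }\xi\in X^*\text{ that is not constant on }P.\tag{7}$$

*Then $P$ is a Tucker set.*

The assumption on the $P_n$ holds, in particular, when $\sup_{x\in P_n}\operatorname{dist}(x,W)\to0$.

*Proof.* The set $S=W\cup\bigcup_nP_n$ is weakly compact, and so is $P$ by Krein's theorem. Let $L:X\to\mathbb R^m$ be linear. Then $L(P)=\operatorname{conv}L(S)$, and we may assume that this set is not a point.

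By (7), $L(W)$ misses the relative boundary of $L(P)$. Hence so does $L(P_n)$ for all $n$ larger than some $N$. Every extreme point of $L(P)$ lies in $L(S)$ and on the relative boundary. It is therefore a vertex of one of the polytopes $L(P_1),\dots,L(P_N)$. $\square$

**Corollary 4.1.** *Let $U$ be a nonempty countable weakly compact set, $W=\overline{\operatorname{conv}}\,U$ and $\delta>0$. Then there is a Tucker set $P$ with $W\subset P\subset W+\delta B_X$.*

*Proof.* Write $U=\{u_1,u_2,\dots\}$, allowing repetitions. After a translation, $\sum_n2^{-n}u_n=0$. Choose $\delta_n>0$ with $\delta_n\to0$ and $\delta_n\|u_n\|\le\delta$. Put $P_n=\{(1+\delta_n)u_n\}$, and define $P$ as in Proposition 4.1.

A functional $\xi$ that is not constant on $P$ does not vanish identically on $U$. Hence $\max_W\xi=\langle\xi,u_n\rangle>0$ for some $n$, and its value on $P_n$ is larger. Thus (7) holds. $\square$

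**Theorem 4.1.** *Let $X^*$ be separable, and let $D\subset X$ be nonempty, bounded, closed and convex. Then*

$$\begin{aligned}\sigma(D)&=\inf\{d_H(D,P):P\text{ is a Tucker set}\}\\&=\inf\{\rho>0:D\subset U+\rho B_X\text{ for some countable weakly compact }U\subset X\}.\end{aligned}$$

*In particular, $\sigma(D)$ does not depend on the choice of the shrinking Markushevich basis.*

*Proof.* Denote the two infima by $\alpha$ and $\beta$, in this order. Theorem 3.2 and the Lipschitz property of $\sigma$ give $\sigma(D)\le\alpha$.

Next, let $D\subset U+\rho B_X$ with $U$ countable and weakly compact. The set $U'=\{u\in U:\operatorname{dist}(u,D)\le\rho\}$ is weakly compact, and $d_H(D,\overline{\operatorname{conv}}\,U')\le\rho$. Corollary 4.1 gives $\alpha\le\rho$. Thus $\alpha\le\beta$.

Finally, let $\rho>\sigma(D)$ and $D\subset RB_X$. Choose $\delta>0$ and a compact family $\mathcal F$ such that $\operatorname{dist}(x,E_{\mathcal F})<\rho-\delta$ on $D$. Put $\delta_n=2^{-n}\delta/\|e_n\|$ and

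$$U=\{u\in E_{\mathcal F}:\|u\|\le R+\rho,\ \langle e_n^*,u\rangle\in\delta_n\mathbb Z\text{ for all }n\}.$$

This set is countable. Rounding coordinates shows that $D\subset U+\rho B_X$.

Every sequence in $U$ has a subsequence along which each coordinate is eventually constant. All finite subsets of the support of the limiting coordinate sequence belong to $\mathcal F$. This support is therefore finite and belongs to $\mathcal F$, so the limiting coordinates are those of a vector $u\in E_{\mathcal F}$.

The subsequence is bounded and the $e_n^*$ span a dense subspace of $X^*$, so the subsequence converges weakly to $u$. Hence $u\in U$, and $U$ is weakly compact. Thus $\beta\le\sigma(D)$. $\square$

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following are equivalent:*

(i) *$D$ is sparse.*

(ii) *$D$ lies in the closed convex hull of a countable weakly compact subset of $X$.*

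(iii) *$D$ is contained in a Tucker set in $X$.*

(iv) *For every $\varepsilon>0$ there is a Tucker set $P$ with $D\subset P\subset D+\varepsilon B_X$.*

(v) *There is a Tucker set $P\subset X\times\ell_2$ with $D=\{x:(x,0)\in P\}$.*

*Proof.* Corollary 4.1 gives (ii) $\Rightarrow$ (iii), and Theorem 3.2 gives (iii) $\Rightarrow$ (i). Projecting onto $X$ gives (v) $\Rightarrow$ (iii).

(i) $\Rightarrow$ (ii) and (iv). Fix $\varepsilon>0$. By Theorem 4.1, there are countable weakly compact sets $U_n$ $(n\ge0)$ with $D\subset U_n+4^{-n}\varepsilon B_X$. We may assume that $\operatorname{dist}(u,D)\le\varepsilon$ on $U_0$. Put

$$Y_n=(U_n-U_{n-1})\cap5\cdot4^{-n}\varepsilon B_X,\qquad Y=\{0\}\cup\bigcup_{n\ge1}2^nY_n .$$

The sets $2^nY_n$ are weakly compact and tend to zero in norm. Hence $U=U_0+Y$ is countable and weakly compact. Its points are within $7\varepsilon/2$ of $D$.

For $x\in D$, choose $u_n\in U_n$ with $\|x-u_n\|\le4^{-n}\varepsilon$. Then $u_n-u_{n-1}\in Y_n$, and

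$$x=\sum_{n\ge1}2^{-n}\big(u_0+2^n(u_n-u_{n-1})\big)\in\overline{\operatorname{conv}}\,U .$$

This proves (ii). Corollary 4.1 gives (iv), with $5\varepsilon$ in place of $\varepsilon$.

(iv) $\Rightarrow$ (v). The set $D$ is weakly compact. Translate it so that $0=\sum_n2^{-n}x_n$ for a dense sequence $(x_n)$ in $D$. Then $0\in D$, and $\max_D\xi>0$ whenever $\xi$ does not vanish identically on $D$.

Put $\tau_n=2^{-n}$, and choose Tucker sets $C_n$ with

$$(1+\tau_n)D\subset C_n\subset(1+\tau_n)D+\tau_nB_X .$$

Write $\ell_2$ as an orthogonal sum of infinite-dimensional subspaces $H_n$. Since $X$ is separable, there are injective linear maps $J_n:X\to H_n$ with $\|J_n\|\le\tau_n^2$. Put $W=D\times\{0\}$ and

$$P_n=\{(x,J_nx):x\in\operatorname{conv}(C_n\cup(-\tau_nC_n))\}.$$

These are Tucker sets, and $\sup_{z\in P_n}\operatorname{dist}(z,W)\to0$. Define $P$ as in Proposition 4.1, applied in $X\times\ell_2$.

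To check (7), let a functional $(\xi,\eta)$ be nonconstant on $P$. Suppose first that $\gamma=\max_D\xi>0$. Then its maximum on $P_n$ is at least $(1+\tau_n)\gamma-O(\tau_n^2)$, which exceeds $\gamma$ for large $n$.

Otherwise $\xi=0$ on $D$. Then $(\xi,\eta)$ is nonzero at some $z=(x,J_nx)$ with $x\in C_n$. It is positive at one of the points $z,-\tau_nz\in P_n$. So (7) holds, and $P$ is a Tucker set.

Now let $(x,0)\in P$ and $N\ge1$. Put $W_N=\overline{\operatorname{conv}}\,(W\cup\bigcup_{n>N}P_n)$. The convex hull of finitely many weakly compact convex sets is closed, so $(x,0)$ is a convex combination

$$(x,0)=\theta_0w+\sum_{n=1}^N\theta_n(y_n,J_ny_n),\qquad w\in W_N,\quad(y_n,J_ny_n)\in P_n .$$

For $n\le N$, the $H_n$-component gives $J_n(\theta_ny_n)=0$, and hence $\theta_ny_n=0$. Thus $(x,0)=\theta_0w\in W_N$. Since $d_H(W_N,W)\to0$, we obtain $x\in D$. $\square$

**Remark 4.1.** The telescoping sum is the one used in Grothendieck's description of norm compact sets by null sequences. By [5], weakly null sequences suffice in the same way for all weakly compact sets only in Schur spaces. Theorem 4.2 identifies the sets obtained from arbitrary countable weakly compact sets when $X^*$ is separable.

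We can now state the result for theorems of the alternative.

**Theorem 4.3.** *Let $X^*$ be separable, and let $K\subset X$ be a cone with a bounded base $D$. The following are equivalent:*

(i) *$D$ is sparse.*

(ii) *For every $\varepsilon>0$ there is a Tucker cone $K'$ with a bounded base such that $K\subset K'\subset\mathbb R_+(D+\varepsilon B_X)$.*

(iii) *$K$ is contained in a Tucker cone in $X$ with a bounded base.*

(iv) *$K=\{v:(v,0)\in K'\}$ for some Tucker cone $K'\subset X\times\ell_2$ with a bounded base.*

*Proof.* Let $D\subset\{\varphi=1\}$ be sparse. Take $P$ from Theorem 4.2(iv) or (v), and intersect it with the hyperplane $\varphi(x)=1$. By Proposition 2.2, the cone over the resulting Tucker set satisfies (ii) or (iv), respectively. Clearly (ii) implies (iii).

Conversely, let $K\subset K'$, where $K'$ is a Tucker cone with a bounded base $P'\subset\{\psi=1\}$. With $R=\sup_D\psi$, the set $D$ lies in the Tucker set $\operatorname{conv}(\{0\}\cup RP')$. So $D$ is sparse. Under (iv), apply the same argument to $D\times\{0\}$ and project the resulting Tucker set onto $X$. $\square$

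By Proposition 2.2, if $D$ is not sparse, the alternative fails on every cone with a bounded base containing $K$, already for some data with $p=2$ and $q=r=0$.

## 5. Kuhn-Tucker necessary conditions for efficiency

Consider the multiobjective program

$$\text{(VP)}\qquad\min\,(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0\ (j\le q),\quad h_\ell(x)=0\ (\ell\le r),\quad x\in C,$$

where $C$ is convex, and let $M$ be its feasible set. A point $\bar x\in M$ is *efficient* if no $x\in M$ satisfies $f_k(x)\le f_k(\bar x)$ for all $k$ with at least one strict inequality. It is *locally efficient* if this holds for $x$ near $\bar x$.

Let $T(S;\bar x)$ denote the contingent cone of a set $S$, so that $T(C;\bar x)$ is the closure of $\mathbb R_+(C-\bar x)$. We say that $\bar x$ has *positive multipliers* if there are $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$ with $\mu_jg_j(\bar x)=0$ and

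$$\sum_k\lambda_k\nabla f_k(\bar x)+\sum_j\mu_j\nabla g_j(\bar x)+\sum_\ell\nu_\ell\nabla h_\ell(\bar x)\in T(C;\bar x)^* .$$

Put $Q^i=\{x\in M:f_k(x)\le f_k(\bar x)\text{ for }k\ne i\}$. For Hadamard differentiable data, the constraint qualification of Abadie type in [13] reads

$$\left.\begin{gathered}v\in T(C;\bar x),\quad\langle\nabla f_k(\bar x),v\rangle\le0\ (\forall k),\\ \langle\nabla g_j(\bar x),v\rangle\le0\ \text{ if }g_j(\bar x)=0,\quad\langle\nabla h_\ell(\bar x),v\rangle=0\ (\forall\ell)\end{gathered}\right\}\Longrightarrow v\in\bigcap_{i=1}^pT(Q^i;\bar x).\tag{8}$$

**Proposition 5.1.** *For a nonempty weakly compact convex set $C$, the following are equivalent:*

(i) *$C$ is a Tucker set.*

(ii) *For all continuous affine data, every efficient solution of* (VP) *has positive multipliers.*

(iii) *Assertion* (ii) *holds for $p=2$, $q=r=0$.*

*In this case, for data that are Hadamard differentiable at $\bar x$, a local efficient solution $\bar x$ satisfying* (8) *also has positive multipliers.*

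*Proof.* Assume (i), and put $K=\mathbb R_+(C-\bar x)$. All finite-dimensional images of $K$ are finitely generated, so $K$ is a Tucker cone. Consider (1) for the derivatives of the objectives, the active inequality constraints and the equality constraints. Let $v$ be a solution, with strict inequality for the index $i$.

For affine data, $\bar x+tv$ contradicts efficiency when $t>0$ is small. For differentiable data, (8) gives $t_n\downarrow0$ and $v_n\to v$ with $\bar x+t_nv_n\in Q^i$. Then $f_i(\bar x+t_nv_n)<f_i(\bar x)$ for large $n$, which contradicts local efficiency.

So (2) is solvable. Since $K^*=T(C;\bar x)^*$, this proves (ii) and the last assertion. Clearly (ii) implies (iii).

Assume (iii), and let $L:X\to\mathbb R^2$ be linear. For each $x\in C$, the cone $\mathbb R_+(C-x)$ satisfies the hypothesis of Proposition 2.2(b). Hence the planar cone $\mathbb R_+(L(C)-Lx)$ is closed, and so it is generated by finitely many vectors of $L(C)-Lx$. Therefore $L(C)-Lx$ coincides with this cone near the origin.

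It follows that the extreme points of the compact set $L(C)$ have no accumulation point, so $L(C)$ is a polytope. The cone with base $\{1\}\times C$ in $\mathbb R\times X$ thus has finitely generated planar images. Proposition 2.2(c) gives (i). $\square$

**Theorem 5.1.** *Let $X$ be separable and reflexive. Let $\mathcal K$ be the class of nonempty bounded closed convex constraint sets for which every efficient solution of* (VP)*, for all continuous affine data, has positive multipliers. Then, for every nonempty bounded closed convex set $C$,*

$$\inf_{C'\in\mathcal K}d_H(C,C')=\sigma(C).$$

*If $C$ is sparse, then for every $\varepsilon>0$ some $C'\in\mathcal K$ satisfies $C\subset C'\subset C+\varepsilon B_X$. If $C$ is not sparse, then on every bounded closed convex set containing $C$, some pair of linear objectives has an efficient solution without positive multipliers.*

*Proof.* The dual $X^*$ is separable, and bounded closed convex sets are weakly compact. By Proposition 5.1, $\mathcal K$ is the class of Tucker sets, and membership can be tested on pairs of objectives. Apply Theorems 4.1 and 4.2. $\square$

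**Example 5.1.** Let $D_s=\{x\in\ell_2:\sum_n|x_n|^s\le1\}$, where $1\le s<2$. This set is not norm compact. Keeping the $k$ largest coordinates of $x\in D_s$ leaves an error of at most $k^{1/2-1/s}$, so $D_s$ is sparse.

The set $D_1$ is a Tucker set, by Proposition 4.1 with $W=\{0\}$ and $P_n=[-e_n,e_n]$. For $s>1$, the projection of $D_s$ onto two coordinates is not a polygon. So $D_s$ is not a Tucker set, although it has arbitrarily small enlargements that are.

**Example 5.2.** The control constraint $C=\{u\in L_2[0,1]:|u|\le1\text{ a.e.}\}$ has $\sigma(C)=1$. Thus no member of $\mathcal K$ approximates $C$ better than the single point $\{0\}$.

Clearly $\sigma(C)\le1$. For the converse, use the Walsh basis, which consists of the finite products of the Rademacher functions $r_n$. The *level* of a nonempty product is the largest index occurring in it.

Let $\mathcal F$ be a compact family. By Proposition 2.3, the sets of levels of its members, together with all singletons, form a compact family $\mathcal G$. Fix $N>1$ and $0<\delta<1/N$. Pták's lemma [19] states that, for a compact family $\mathcal G$ on $\mathbb N$, there is a finitely supported probability $(\pi_n)$ with $\sum_{n\in G}\pi_n<\delta$ for all $G\in\mathcal G$.

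Put $a_n=\sqrt{N\pi_n}$. Let $\tau$ be the first $n$ with $|\sum_{k\le n}a_kr_k|\ge1-\sqrt{N\delta}$, and let $\tau=\infty$ if there is none. Then

$$u=\sum_na_nr_n1_{\{\tau\ge n\}}$$

belongs to $C$. Its $n$-th term is a combination of Walsh functions of level $n$. By orthogonality, $1\ge\|u\|^2\ge N\operatorname{meas}\{\tau=\infty\}$. Consequently, for every $A\in\mathcal F$,

$$\operatorname{dist}(u,E_A)^2\ge(1-1/N)\big(1-\sqrt{N\delta}\big)^2-N\delta .$$

Letting $\delta\to0$ and then $N\to\infty$ gives $\sigma(C)\ge1$.

Lindenstrauss' theorem [12] excludes a set from lying in a Tucker set when one of its linear images has interior points in an infinite-dimensional Banach space. Our last result shows that this obstruction does not account for Theorem 4.2. The construction uses coding in the spirit of Maurey-Rosenthal [16] and repeated averages as in [1].

**Proposition 5.2.** *There is a closed convex symmetric subset $D$ of the unit ball of a separable Hilbert space such that $\sigma(D)=1$, but no linear image of $D$ in an infinite-dimensional Banach space has an interior point.*

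*Proof.* Let $\Gamma$ be the tree of nonempty finite sequences $t=(s_1,\dots,s_k)$ of positive rationals with sum at most 1, ordered by extension. The *mass* of the node $t$ is its last term. In $\ell_2(\Gamma)$, put

$$x_t=\sum_{i=1}^k\sqrt{s_i}\;e_{(s_1,\dots,s_i)},\qquad D=\overline{\operatorname{conv}}\,\{\pm x_t:t\in\Gamma\}.$$

*The value of $\sigma(D)$.* For a compact family $\mathcal F$ on $\Gamma$, the finite injective sequences with range in $\mathcal F$ form a well-founded tree. We prove the following by induction on its ordinal rank.

> Let $\kappa>0$ be rational, let $t$ be a possibly empty sequence of positive rationals with sum at most $1-\kappa$, and let $\varepsilon>0$. Then $t$ can be extended by terms with sum $\kappa$ so that, for each $A\in\mathcal F$, the new nodes lying in $A$ have total mass at most $\varepsilon$.

This is trivial for $\mathcal F=\{\emptyset\}$. Otherwise choose an integer $N\ge2\kappa/\varepsilon$, and append $N$ successive segments, each with sum $\kappa/N$. Choose the $j$-th segment by the induction hypothesis, with tolerance $\varepsilon/(2N)$, for the compact family

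$$\{\emptyset\}\cup\{A\setminus\{w\}:A\in\mathcal F,\ w\in A,\ w\text{ is a node of one of the first }j-1\text{ segments}\}.$$

This family has smaller rank. Indeed, each fixed $w$ gives a smaller rank, and the rank of a finite union of trees is the largest of their ranks.

A member of $\mathcal F$ collects mass at most $\kappa/N\le\varepsilon/2$ from the first segment that it meets, and at most $\varepsilon/(2N)$ from each later one. This completes the induction. Taking $\kappa=1$, we find $t$ with $\operatorname{dist}(x_t,E_{\mathcal F})^2\ge1-\varepsilon$. So $\sigma(D)=1$.

*Images of $D$.* Put $|\xi|_D=\sup_t|\langle\xi,x_t\rangle|\le\|\xi\|$. Suppose that $L(D)$ has interior points in an infinite-dimensional Banach space. Then $|\xi|_D\ge c\|\xi\|$, for some $c>0$, on the infinite-dimensional range of $L^*$.

Take an orthonormal sequence in this range. A subsequence differs by a summable error from unit vectors $\xi_n$ with finite supports $S_n$, chosen so that no node of $S_n$ equals or precedes a node of $S_m$ for $m<n$.

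Fix an integer $N$. Call $t$ *significant for $n$* if $|\langle\xi_n,x_t\rangle|\ge1/N$. By Bessel's inequality, each $t$ is significant for at most $N^2$ indices. Link two indices if some $t$ is significant for both.

Fix $n$. If $t$ is significant for $n$, the initial segments of $t$ lying in $S_n$ carry at least $N^{-2}$ of $\|\xi_n\|^2$. A maximal disjoint collection of such sets therefore comes from at most $N^2$ nodes $t_i$.

Every $t$ significant for $n$ shares an initial segment $w\in S_n$ with some $t_i$. For $m<n$, all initial segments of $t$ or $t_i$ that lie in $S_m$ precede $w$. Hence $\langle\xi_m,x_t\rangle=\langle\xi_m,x_{t_i}\rangle$. Thus $n$ is linked to at most $N^4$ smaller indices.

Greedy colouring with $N^4+1$ colours gives an infinite set of pairwise unlinked indices. The sum $\xi$ of $N$ of the corresponding vectors satisfies $\|\xi\|=\sqrt N$ and $|\xi|_D\le2$. For large indices, $\xi$ is within distance 1 of a vector in the range of $L^*$. Hence $c(\sqrt N-1)\le3$ for every $N$, which is impossible. $\square$

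**Remark 5.1.** Sparseness describes the limits and the subsets of Tucker sets. As Example 5.1 shows, it does not make a given set a Tucker set. The separability of $X^*$ was used in Theorem 3.2 and in the last part of the proof of Theorem 4.1. We do not know whether (ii) and (iii) of Theorem 4.2 are equivalent in every separable Banach space.
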